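# Spectral Series Conditional Density Estimation without Eigengaps or Manifolds: The Sharp Cost of Estimating the Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral series estimator of Izbicki and Lee (2016) expands a conditional density $f(z|x)$ in eigenfunctions computed from the covariates. Their error bounds contain a large term for estimating this basis. We show that the term can be removed once the number of covariate vectors, labeled or not, passes an explicit threshold. The result needs no eigengap, manifold or covariate density. For the diffusion basis, the threshold is at most linear in $1/(1-\lambda_{J+1})$, where $\lambda_{J+1}$ is the first discarded eigenvalue; additive perturbation theory gives a quadratic dependence. We construct models in which every estimator needs this many points, including the logarithmic factor. The main tool is a relative concentration bound for the whole spectrum of a sampled graph Laplacian.

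## 1 Introduction

Spectral methods learn a basis from the covariates and then expand the unknown function in it. Suppose that we observe $m$ covariate vectors, of which $n$ come with a response, and that we keep $I$ basis functions in $z$ and $J$ in $x$. For the kernel PCA basis, Izbicki and Lee (2016, Appendix, Theorem 1), henceforth IL, bound the loss by

$$IJ\Big[O_P\Big(\frac1n\Big)+O_P\Big(\frac1{\lambda_J\Delta_J^2m}\Big)\Big]+c_KO(\lambda_J)+O(I^{-2\beta}),\tag{1}$$

where $\Delta_J$ is the smallest of the first $J$ eigengaps. Their main result concerns the diffusion basis (Appendix, Theorem 4; main text, Theorem 1) and has a similar eigengap term. On a $p$-dimensional manifold, it gives the rate $n^{-4\beta/((p+4)(1+2\beta p))}$ for $m=n$, against $n^{-2\beta/(2\beta+1+\beta p)}$ for $m=\infty$.

Sharper results for graph eigenvectors have relied on geometry. Green et al. (2021) and Rosa and Rousseau (2024) obtain minimax or nearly minimax regression rates on domains and manifolds. For eigenvalues, the closest work is Divol (2026), which extends García Trillos et al. (2025). It bounds the relative error of a well-separated eigenvalue when the distribution is doubling and satisfies a Poincaré inequality. Results for general kernels use eigengaps or additive errors (Rosasco et al., 2010; Ji et al., 2012; Zhai et al., 2024). Additive errors are costly here, because the relevant eigenvalues are close to one.

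We address two questions: (i) For a general kernel and covariate distribution, how large must $m$ be for the estimator to attain its $m=\infty$ bound? (ii) Could another method manage with fewer points?

We show that $m\gtrsim R\log m$ suffices, where $R$ is a local effective resistance, and that no method can improve on this in general. Theorem 2, which drives the result, covers all eigenvalues at once and needs none of Divol's doubling, Poincaré or separation conditions. It has a logarithmic factor that his bound avoids.

Several ideas are borrowed. The bias-variance decomposition on the sample graph follows Green et al. (2021). Effective resistances govern edge sampling in Spielman and Srivastava (2011), and Chen et al. (2022) show that vertex sampling preserves expanders. Our lower bound builds on the hidden-cluster idea of Singh et al. (2008).

Sec. 2 defines the estimator, Sec. 3 states the results, and Sec. 4 concludes. The proofs are in the appendix.

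## 2 Methodology

Let $X_1,\dots,X_m$ be i.i.d. from $P$ on a standard Borel space $\mathcal X$, with empirical measure $P_m$. Responses $Z_k\in[0,1]$ are observed for $k\in\mathcal L$, where $|\mathcal L|=n\le m$. After shuffling the data, $\mathcal L$ is a uniformly random set independent of the covariates. As in IL's main text, all $m$ points are used to compute the basis.

Let $(\phi_i)$ be an orthonormal basis of $L^2[0,1]$, and put $f_i(x)=\int f(z|x)\phi_i(z)dz$. The loss is

$$L(\hat f,f)=\iint(\hat f-f)^2\,dP\,dz=\sum_i\|\hat f_i-f_i\|_P^2.$$

Let $K$ be a bounded, measurable, positive semidefinite kernel with a separable reproducing kernel Hilbert space $\mathcal H$.

**The diffusion basis.** For $K\ge0$, define

$$w(x)=\int K(x,y)dP(y),\qquad Au(x)=\frac1{w(x)}\int K(x,y)u(y)dP(y).$$

The operator $A$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, padded with zeros if necessary. Its eigenfunctions $\psi_j$ are orthonormal for $\langle u,v\rangle_w=\int uvw\,dP$. When $\lambda_j>0$, the identity $\psi_j=A\psi_j/\lambda_j$ defines $\psi_j$ everywhere. Write $\nu_j=1-\lambda_j$ and $\beta_{i,j}=\langle f_i,\psi_j\rangle_w$. Smoothness in $x$ is measured by

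$$\mathcal D(u)=\tfrac12\iint K(x,y)(u(x)-u(y))^2dP\,dP=\langle u,u-Au\rangle_w,\qquad \mathcal D(f)=\sum_i\mathcal D(f_i).$$

**The estimator.** Replacing $P$ by $P_m$ gives $\hat w$, $\hat A$, $\hat{\mathcal D}$, and the inner product $\langle u,v\rangle_m=P_m(uv\hat w)$ on $\mathbb R^m$. Let $\hat\psi_j$ be orthonormal eigenvectors of $\hat A$, with decreasing eigenvalues $\hat\lambda_j=1-\hat\nu_j$. Extend them by $\hat\psi_j(x)=\hat A\hat\psi_j(x)/\hat\lambda_j$, with $0/0=0$. IL's estimator is

$$\hat f_{I,J}(z|x)=\sum_{i\le I,\,j\le J}\hat\beta_{i,j}\phi_i(z)\hat\psi_j(x),\qquad\hat\beta_{i,j}=\frac1n\sum_{k\in\mathcal L}\phi_i(Z_k)\hat\psi_j(X_k)\hat w(X_k).$$

The kernel PCA version is obtained by replacing $w$ and $\hat w$ with $1$.

## 3 Theory

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Assumption 1.** $M=\sup_{i,z}|\phi_i(z)|<\infty$.

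**Assumption 2** (Smoothness in $z$). $\sum_ii^{2\beta}\|f_i\|_P^2\le c_Z$ for some $\beta>0$.

These follow from IL's assumptions. They give $b_I:=\sum_{i>I}\|f_i\|_P^2\le c_ZI^{-2\beta}$. Throughout, $\delta\in(0,1/3]$ and $\ell=\log(m/\delta)$.

### 3.1 Bounds for the Diffusion Basis

**Assumption 3.** $K\ge0$ and $\inf_xw(x)>0$.

Rescaling $K$ does not change the estimator, so we take $\inf w=1$ and put

$$T=\sup K,\qquad\rho=\sup w.$$

One can think of $1/T$ as the smallest mass of a kernel neighborhood. IL also work with degrees of bounded ratio (their Lemma 14).

Let $E=\operatorname{span}\{\psi_j:\lambda_j>1/4\}$. For $\tau\in(0,1]$, put $q(g)=\mathcal D(g)+\tau\|g\|_w^2$. The *local resistance* $R(\tau)$ is the smallest $R\ge T$ such that, for all $g\in E$ and $x,y\in\mathcal X$,

$$\int K(x,y')(g(x)-g(y'))^2dP(y')\le R\,q(g),\qquad K(x,y)(g(x)-g(y))^2\le R^2q(g).\tag{2}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\lambda_J\ge1/2$, and that $\nu=1-\lambda_{J+1}>0$. If*

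$$m\ge C\,R(\nu)\log(m/\delta),\tag{3}$$

*then there is an event $\Omega$ of probability at least $1-\delta$ such that*

$$\mathbb E[L(\hat f_{I,J},f)1_\Omega]\le C\sum_{i\le I}\sum_j\min\Big(1,\frac{\nu_j}\nu\Big)\beta_{i,j}^2+C\rho M^2\frac{IJ}n+b_I.\tag{4}$$

*In particular, the left side is at most $C\mathcal D(f)/\nu+C\rho M^2IJ/n+c_ZI^{-2\beta}$.*

The last expression is IL's bound for a known basis. Neither $m$ nor an eigengap appears in it, and $\lambda_J=\lambda_{J+1}$ is allowed. The restriction $\lambda_J\ge1/2$ is harmless, since going past the last such $J$ can at most halve $\mathcal D(f)/\nu$.

Clipping each $\hat f_i$ to $[-M,M]$ never increases the loss, and keeps it below $4M^2I+b_I$. With $\delta=1/m$, the clipped estimator therefore satisfies (4) without the indicator.

The next result makes (3) explicit. In (b)–(d), $\mathcal X$ is a subset of a separable Hilbert space, $B(x,h)$ is a closed ball, and $v_h=\inf_{x\in\mathcal X}P(B(x,h))>0$.

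**Proposition 1.**

*(a) For every $K$ and $P$, $R(\tau)\le34T/\tau$.*

*(b) If $K\propto e^{-\|x-y\|/h}$, then $R(\tau)\le C/v_h$ for every $P$.*

*(c) If $K\propto e^{-\|x-y\|^2/h^2}$, then $T\le e/v_h$ and $R(\tau)\le Cv_h^{-1}\exp\big(4\sqrt{\log(T/\tau)}\big)$ for every $P$.*

*(d) In (c), let $\mathcal X$ be a smooth, compact, connected $p$-dimensional submanifold of $\mathbb R^d$ without boundary. Let $P$ have a density bounded away from zero and infinity. Then $R(\tau)\le Ch^{-p}$ for $h\le1$, with $C$ depending on $\mathcal X$ and the density bounds.*

Theorem 1 rests on the following bound.

**Theorem 2.** *Under Assumption 3, let $\gamma=\sqrt{R(\tau)\ell/m}\le c$. With probability at least $1-\delta$,*

$$|\hat\lambda_j-\lambda_j|\le C\gamma\,(1-\lambda_j+\tau)\qquad\text{for all }j\le m.$$

The additive bound $|\hat\lambda_j-\lambda_j|\le C\sqrt{T\ell/m}$ separates $\hat\lambda_{J+1}$ from one only when $m\gtrsim T\ell/\nu^2$. By Proposition 1(a), $m\gtrsim T\ell/\nu$ is always enough.

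**Example 1 (Arbitrary geometry).** Take the Laplace kernel and any $P$. Then (4) holds as soon as $mv_h\ge C\ell$, that is, as soon as each ball of radius $h$ is expected to contain logarithmically many points. For the Gaussian kernel and $\nu\ge m^{-a}$ with $a$ fixed, $m^{o(1)}$ points per ball suffice. The support may have clusters, bottlenecks or fractal parts, and the constants do not depend on the ambient dimension.

**Example 2 (Supervised learning on a manifold).** In IL's setting, unlabeled data are not needed.

**Corollary 1.** *In the setting of Proposition 1(d), suppose that Assumptions 1–2 hold and that $\iint\|\nabla_xf\|^2dP\,dz\le c_X$. Put $r=n^{-2\beta/(2\beta+1+\beta p)}$, and take $I\asymp r^{-1/(2\beta)}$ and $J\asymp r^{-p/2}$. For every $m\ge n$ and every bandwidth with $C(\log m/m)^{1/p}\le h\le cJ^{-1/p}$, we have $L(\hat f_{I,J},f)=O_P(r)$. For the Fourier basis and $c_Z\ge2$, this rate is minimax. The constants depend on the model parameters.*

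The corollary also holds for positive semidefinite kernels within constant factors of the Gaussian. This includes IL's kernel renormalized by the population degrees.

### 3.2 Bounds for the Kernel PCA Basis

The eigengap term in (1) can also be removed. This case is easier, and the proof uses the covariance comparison familiar from kernel regression (Dicker et al., 2017). Let $\lambda_j^K$ be the eigenvalues of the unnormalized operator, and let $\kappa=\sup_xK(x,x)$.

**Theorem 3.** *Suppose that Assumptions 1–2 hold and that $\int\|f(z|\cdot)\|_{\mathcal H}^2dz\le c_K$. If $m\lambda_J^K\ge C\kappa\ell$, then there is an event $\Omega$ of probability at least $1-\delta$ such that the kernel PCA estimator satisfies*

$$\mathbb E[L(\hat f_{I,J},f)1_\Omega]\le4M^2IJ/n+4c_K\lambda_J^K+c_ZI^{-2\beta}.$$

For $\lambda_j^K\asymp j^{-2\alpha}$ and $m=n$, the rate is $n^{-2\alpha\beta/(2\alpha\beta+\alpha+\beta)}$. Optimizing (1) with $\Delta_J\asymp J^{-2\alpha-1}$ gives only $n^{-2\alpha\beta/(8\alpha\beta+\alpha+3\beta)}$.

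### 3.3 Lower Bounds

Here $\phi$ is the Fourier basis, with $\phi_1=1$. We first show that the sample size in (3) can be necessary for every method.

**Theorem 4.** *Let $N\ge C$ be even and let $\theta\in(0,1/2]$. In each case below, there is a finite family of models $(P_\sigma,f_\sigma)$ with covariates in $\mathbb R^N$ and the following properties. In every model, $\lambda_2\ge1/2$, $\nu_3>0$, and the right side of (4) with $I=J=2$ is at most $C/n$. Yet every estimator satisfies*

$$\max_\sigma\mathbb E_\sigma L(\hat f,f_\sigma)\ge c\min(1,N/n)\,e^{-16\theta m/N}.\tag{5}$$

*(a) The kernel is linear, $T=N$, and $\nu_3=\theta/2$.*

*(b) Provided $\theta\le1/(nN)$, the kernel is Gaussian, $v_h\ge1/N$, and $\log(T/\nu_3)\le C\log^2(1/\theta)$.*

In (a), take $N=n$ and $\theta=n^{-a}$ with $a>0$ fixed. By Theorems 1 and 4, a sample size of order $(T/\nu_3)\log n$ is both necessary and sufficient for risk $O(1/n)$. With $m\le T/\nu_3$, no estimator is uniformly consistent.

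In (b), take $N=n$. No estimator is then uniformly consistent with $m\le v_h^{-1}\exp(c\sqrt{\log(T/\nu_3)})$. Thus the extra factor in Proposition 1(c) is necessary, up to the constant in its exponent.

The rates are also optimal for each individual kernel and distribution. Consider the *diffusion class* $\{\mathcal D(f)\le\eta\}$ and the *RKHS class* of Theorem 3, both subject to Assumption 2 with $c_Z\ge2$. Put $a_j=\eta/\nu_j$ for the first class and $a_j=c_K\lambda_j^K$ for the second. Define

$$I(r)=\lceil r^{-1/(2\beta)}\rceil,\qquad J(r)=\#\{j:a_j>r\},\qquad r_n=\inf\{r>0:I(r)J(r)\le nr\}.$$

**Theorem 5.** *Suppose that $r_n\le1$. For the diffusion class, assume $r_n\ge4\eta>0$ and $n\ge T\,I(r_n/2)$. For the RKHS class, assume $c_K\ge2\|1\|_{\mathcal H}^2$. Then the minimax risk is at least $cr_n$, even when $P$ is known.*

*The clipped estimator with cutoffs $I(2r_n)$ and $J(2r_n)$ has risk at most $Cr_n$. For the diffusion class, this holds under (3) with $\delta=1/m$. For the RKHS class, it holds for all large $n$ and all $m\ge n$. The constants depend only on $\beta$, $c_Z$, and either $\rho$ or $\kappa c_K$.*

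## 4 Conclusions

Above the threshold (3), estimating the diffusion basis costs only a constant factor in the risk bound. Unlabeled data are unnecessary on manifolds and for RKHS classes. They can be essential when the similarity graph is held together by rare points. Our threshold is sharp in the worst case; we do not claim that it is necessary for each $(K,P)$. We have also not analyzed data-driven choices of $I$, $J$ and $h$.

## Appendix

### A.1 Concentration Tools

*Bernstein's inequality* (Tropp, 2015, Theorems 6.1.1 and 7.3.1; Minsker, 2017). Let $Y_l$ be independent centered $d_1\times d_2$ matrices with $\|Y_l\|\le b$. Suppose that $\sum\mathbb EY_lY_l^*$ and $\sum\mathbb EY_l^*Y_l$ have norm at most $v$. Then

$$\mathbb P\Big(\big\|\textstyle\sum Y_l\big\|>t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}.$$

For self-adjoint Hilbert–Schmidt operators and $t\ge\sqrt v+b/3$, the prefactor can be replaced by $14(1+v^{-1}\operatorname{tr}\sum\mathbb EY_l^2)$.

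Our prefactors are always at most $Cm$. Hence $\|\sum Y_l\|\le C(\sqrt{v\ell}+b\ell)$, except with probability $Cme^{-10\ell}$. In particular, if $\|\Phi_x\|^2\le T'\le m/\ell$ and $\|\mathbb E\,\Phi_X\otimes\Phi_X\|\le1$, then taking $b=v=T'/m$ gives

$$\|(P_m-P)(\Phi\otimes\Phi)\|\le C\sqrt{T'\ell/m}.\tag{6}$$

*Decoupling* (de la Peña and Montgomery-Smith, 1995, Theorem 1). For measurable Banach-valued functions $F_{kl}$ and an independent copy $(X'_l)$ of the sample,

$$\mathbb P\Big(\big\|\textstyle\sum_{k\ne l}F_{kl}(X_k,X_l)\big\|\ge t\Big)\le C\,\mathbb P\Big(C\big\|\sum_{k\ne l}F_{kl}(X_k,X'_l)\big\|\ge t\Big).$$

Call an event *negligible* if its probability is at most $Cme^{-4\ell}$. The hypotheses of Theorems 1–3 force $m$ to exceed a large constant. A bounded number of negligible events therefore have total probability at most $\delta$.

### A.2 Proofs for the Spectrum

Write $R=R(\tau)$, and identify functions with their sample values where needed. Since $\operatorname{tr}A\le T$, we have $\dim E\le4T$. Lemmas 1–3 hold outside a negligible event.

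**Lemma 1.**

*(i) $|\hat w(X_k)/w(X_k)-1|\le C\gamma$ for all $k$.*

*(ii) For $g\in E$, both $P_m(wg^2)$ and $\|g\|_m^2$ lie in $(1\pm C\gamma)\|g\|_w^2$.*

*(iii) $|\hat\lambda_j-\lambda_j|\le C\gamma$ for all $j\le m$.*

*(iv) If $\xi\in\mathbb R^m$ is $\langle\cdot,\cdot\rangle_m$-orthogonal to $E$, then $\hat{\mathcal D}(\xi)\ge(3/4-C\gamma)\|\xi\|_m^2$.*

*Proof.* Given $X_k$, the variables $K(X_k,X_l)$, $l\ne k$, are bounded by $T$ and have variance at most $Tw(X_k)$. The diagonal term contributes at most $T/m$. Bernstein's inequality gives (i).

Let $\Phi_x=K(\cdot,x)/\sqrt{w(x)}$, $\Sigma=P(\Phi\otimes\Phi)$ and $\hat\Sigma=P_m(\Phi\otimes\Phi)$. The map $U:e\mapsto e/w$ from $\mathcal H$ to $L^2(wP)$ satisfies $U^*U=\Sigma$ and $UU^*=A$. Thus $\Sigma$ has the nonzero eigenvalues $\lambda_j$, with orthonormal eigenvectors $\sqrt{\lambda_j}\,w\psi_j$. By (6), $\|\hat\Sigma-\Sigma\|\le C\gamma$.

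For $g\in E$, we have $\|g\|_w\le\|wg\|_{\mathcal H}\le2\|g\|_w$ and $\langle wg,\hat\Sigma wg\rangle=P_m(wg^2)$. With (i), this gives (ii). The nonzero eigenvalues of $\hat A$ are those of $P_m((w/\hat w)\Phi\otimes\Phi)$, so (i) and Weyl's inequality give (iii).

For (iv), note that $\langle\xi,\hat A\xi\rangle_m=\sup_{\|e\|_{\mathcal H}\le1}(P_m(\xi e))^2$. Write $e=wg+e'$, with $g\in E$ and $e'\perp wE$ in $\mathcal H$. Then

$$|P_m(\xi wg)|=|P_m(\xi(w-\hat w)g)|\le C\gamma\|\xi\|_m,$$

$$|P_m(\xi e')|\le P_m(w\xi^2)^{1/2}\langle e',\hat\Sigma e'\rangle^{1/2}\le(1/2+C\gamma)\|\xi\|_m.$$

Adding and squaring proves (iv). ∎

The next two lemmas measure errors relative to $q(g)$, which may be far smaller than $\|g\|_w^2$. Give $E$ the norm $q^{1/2}$, and identify quadratic forms on $E$ with matrices.

**Lemma 2.** *$|\hat{\mathcal D}(g)-\mathcal D(g)|\le C\gamma\,q(g)$ for all $g\in E$.*

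*Proof.* Let $H(x,y)$ be the form $g\mapsto K(x,y)(g(x)-g(y))^2$. Put $\Gamma(x)=\int H(x,y)dP(y)$ and $\bar H=P\Gamma=2\mathcal D$. These are positive semidefinite, with $\|H\|\le R^2$, $\|\Gamma\|\le R$ and $\|\bar H\|\le2$. Bernstein's inequality with $b=R/m$ and $v=2R/m$ gives

$$\|P_m\Gamma-\bar H\|\le C\gamma,\qquad\|P_m\Gamma\|\le3.\tag{7}$$

Define $G(y)=m^{-1}\sum_kH(X_k,y)$ and $\mathcal B=\{y:\|G(y)\|>2R\}$. For fixed $y$, apply Bernstein's inequality with $b=R^2/m$ and $v=R^3/m$. It gives $\|G(y)-\Gamma(y)\|\le CR\gamma\le R$, except with probability $Cme^{-10\ell}$. By Fubini's theorem and Markov's inequality, outside a negligible event,

$$P(\mathcal B)\le e^{-6\ell}.\tag{8}$$

Since $H(x,x)=0$,

$$2\hat{\mathcal D}-\bar H=m^{-2}\sum_{k\ne l}(H(X_k,X_l)-\bar H)-\bar H/m.$$

It suffices to bound the decoupled sum. With $G_l(y)=m^{-1}\sum_{k\ne l}H(X_k,y)\preceq G(y)$, that sum is

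$$\frac1m\sum_l\big(G_l(X_l')-PG_l\big)+\frac{m-1}m(P_m\Gamma-\bar H).$$

Condition on a sample $(X_k)$ satisfying (7) and (8). Outside a negligible event, no $X_l'$ lies in $\mathcal B$. We may thus replace $G_l$ by $G_l1_{\mathcal B^c}$, which changes its mean by at most $R^2P(\mathcal B)\le m^{-4}$. The truncated matrices satisfy $G_l^2\preceq2RG$. Bernstein's inequality with $b=2R/m$ and $v=6R/m$ bounds the first term by $C\gamma$, and (7) bounds the second. ∎

**Lemma 3.** *$\|\hat Ag-Ag\|_m\le C\gamma\,q(g)^{1/2}$ for all $g\in E$.*

*Proof.* Define $\Xi(y):E\to\mathbb R^m$, with the Euclidean norm on $\mathbb R^m$, by

$$(\Xi(y)g)_k=\frac{K(X_k,y)\,(g(y)-Ag(X_k))}{\sqrt{m\,w(X_k)}}.$$

Then $\int\Xi(y)dP(y)=0$. By Lemma 1(i), $\|\hat Ag-Ag\|_m^2\le2\|m^{-1}\sum_l\Xi(X_l)g\|^2$. Since $g-Ag\in E$, Lemma 1(ii) gives

$$P_m(w(g-Ag)^2)\le2\|g-Ag\|_w^2\le2q(g).\tag{9}$$

Hence the entries with $k=l$ contribute at most $2T/m$ to the operator norm of $m^{-1}\sum_l\Xi(X_l)$. The remainder has the form $\sum_{k\ne l}F_{kl}(X_k,X_l)$. Its decoupled version is $m^{-1}\sum_l\Xi_l(X_l')$, where $\Xi_l$ is $\Xi$ with row $l$ set to zero.

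Condition on a sample satisfying (7)–(9), and put $Q_y(g)=P_m[K(\cdot,y)(g(y)-Ag)^2]$. Splitting $g(y)-Ag=(g(y)-g)+(g-Ag)$ yields

$$Q_y(g)\le(2\|G(y)\|+4T)\,q(g),\qquad\int Q_y(g)dP(y)\le10q(g).$$

Also, for $\xi\in\mathbb R^m$, the bound $K\le T$ and the Cauchy–Schwarz inequality give

$$\|\Xi(y)g\|^2\le TQ_y(g),\qquad(\xi^\top\Xi(y)g)^2\le Q_y(g)\sum_k\xi_k^2\frac{K(X_k,y)}{w(X_k)}.$$

It follows that $\|\Xi(y)\|\le3R$ off $\mathcal B$, that $\|\Xi(y)\|\le3R^{3/2}$ everywhere, and that

$$\Big\|\int\Xi^*\Xi\,dP\Big\|\le10T,\qquad\Big\|\int_{\mathcal B^c}\Xi\,\Xi^*dP\Big\|\le8R.$$

The same bounds hold for $\Xi_l$. Truncate to $\mathcal B^c$ as in Lemma 2, which changes the means by at most $3m^{-4}$. Bernstein's inequality with $b=6R/m$ and $v=10R/m$ completes the proof. ∎

*Proof of Theorem 2.* By Lemma 1(ii), restriction to the sample is injective on $E$. Decompose $u\in\mathbb R^m$ orthogonally as $u=g+\xi$ with $g\in E$. Because $g-Ag\in E$, Lemma 3 bounds the cross term in $\hat{\mathcal D}(u)$:

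$$|\langle g-\hat Ag,\xi\rangle_m|=|\langle Ag-\hat Ag,\xi\rangle_m|\le C\gamma\,q(g)^{1/2}\|\xi\|_m.$$

Together with Lemmas 1 and 2, this gives

$$\hat{\mathcal D}(u)+\tau\|u\|_m^2\ge(1-C\gamma)\{q(g)+(3/4+\tau)\|\xi\|_m^2\},$$

$$\|u\|_m^2\le(1+C\gamma)\{\|g\|_w^2+\|\xi\|_m^2\}.$$

For $j\le\dim E$, the min-max principle yields $\hat\nu_j+\tau\ge(1-C\gamma)(\nu_j+\tau)$. Testing on $\operatorname{span}(\psi_1,\dots,\psi_j)$ yields $\hat\nu_j+\tau\le(1+C\gamma)(\nu_j+\tau)$. For $j>\dim E$, we have $\nu_j\ge3/4$, so Lemma 1(iii) suffices. ∎

### A.3 Proofs for the Loss Bounds

Write $\mathbf X=(X_1,\dots,X_m)$. We begin with the variance.

**Lemma 4.** *For either basis, $\mathbb E[\hat\beta_{i,j}|\mathbf X]=\langle f_i,\hat\psi_j\rangle_m$ and $\mathbb V[\hat\beta_{i,j}|\mathbf X]\le M^2\max_k\hat w(X_k)/n$.*

*Proof.* Draw responses at all $m$ points. Given $\mathbf X$, the variables $Y_k=\phi_i(Z_k)\hat\psi_j(X_k)\hat w(X_k)$ are independent, and $\hat\beta_{i,j}$ averages $n$ of them drawn without replacement. This gives the mean. Conditioning further on $\mathcal L$ bounds the variance by $(nm)^{-1}\sum_k\{\mathbb VY_k+(\mathbb EY_k)^2\}$, which is at most $M^2P_m(\hat\psi_j^2\hat w^2)/n$. ∎

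The next lemma transfers errors from the sample to new points.

**Lemma 5.** *Suppose that $\hat w(X_k)\ge w(X_k)/2$ for all $k$, and let $\mathcal G=\{x:\hat w(x)\ge w(x)/2\}$. For $u\in\mathbb R^m$,*

$$\int_{\mathcal G}(\hat Au-f_i)^2dP\le8\|u-f_i\|_m^2+\frac4m\sum_k\int K(x,X_k)(f_i(X_k)-f_i(x))^2dP(x).$$

*The last term has expectation $8\mathcal D(f_i)$.*

*Proof.* On $\mathcal G$, Jensen's inequality gives $(\hat Au(x)-f_i(x))^2\le\frac2m\sum_kK(x,X_k)(u_k-f_i(x))^2$. Add and subtract $f_i(X_k)$, and integrate. ∎

*Proof of Theorem 1.* Let $\Omega$ be the event of Lemmas 1–3 with $\tau=\nu$. It depends only on $\mathbf X$. On $\Omega$, we have $\hat\lambda_J\ge1/4$, $\hat\nu_{J+1}\ge\nu/2$, and $1/2\le\hat w/w\le2$ at the sample points. Note also that $J\le2T<m$.

For $i\le I$, write $\hat f_i=\hat Au_i$, where $u_i=\sum_{j\le J}\hat\lambda_j^{-1}\hat\beta_{i,j}\hat\psi_j$. Put $\tilde\beta_{i,j}=\langle f_i,\hat\psi_j\rangle_m$. By Lemma 4, on $\Omega$,

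$$\mathbb E[\|u_i-f_i\|_m^2\,|\,\mathbf X]=\sum_{j\le J}\frac{\mathbb V[\hat\beta_{i,j}|\mathbf X]+\hat\nu_j^2\tilde\beta_{i,j}^2}{\hat\lambda_j^2}+\sum_{j>J}\tilde\beta_{i,j}^2\le\frac{32\rho M^2J}n+16\hat S(f_i),$$

where $\hat S(u)=\sum_j\min(1,\hat\nu_j/\nu)\langle u,\hat\psi_j\rangle_m^2$.

Let $g_i=\sum_{j\le J}\beta_{i,j}\psi_j$, and define

$$S_i=\mathcal D(g_i)/\nu+\|f_i-g_i\|_w^2=\sum_j\min(1,\nu_j/\nu)\beta_{i,j}^2.$$

We have $\hat S(f_i)\le2\hat{\mathcal D}(g_i)/\nu+2\|f_i-g_i\|_m^2$ and $\mathbb E\hat{\mathcal D}(g_i)\le\mathcal D(g_i)$. Hence $\mathbb E[\hat S(f_i)1_\Omega]\le4S_i$. Since $\mathcal D(f_i)\le S_i$, Lemma 5 gives

$$\mathbb E\Big[1_\Omega\int_{\mathcal G}(\hat f_i-f_i)^2dP\Big]\le CS_i+C\rho M^2J/n.$$

It remains to treat $\mathcal G^c$. Chernoff's bound and (3) give $\mathbb EP(\mathcal G^c)\le e^{-m/(8T)}\le m^{-6}$. On $\Omega$, we have $|\hat\psi_j(X_k)|\le\sqrt{2m}$ and $|\hat\beta_{i,j}|\le M\sqrt{mT}$. Thus $|\hat f_i|\le\|u_i\|_\infty\le6Mm^{5/2}$, while $|f_i|\le M$. So $\mathcal G^c$ contributes at most $CM^2/m$. Summing over $i\le I$ and adding $b_I$ proves (4). ∎

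*Proof of Theorem 3.* Let $\Sigma=P(K_x\otimes K_x)$ with $K_x=K(\cdot,x)$, and let $\hat\Sigma$ be its sample version. Take $t=C\kappa\ell/m$, so that $\lambda_J^K\ge2t$ by hypothesis. Applying (6) to $\Phi_x=(\Sigma+t)^{-1/2}K_x$ gives an event $\Omega$ on which

$$\Sigma\preceq2\hat\Sigma+t,\qquad2\hat\Sigma\preceq3\Sigma+t.$$

On $\Omega$, $\hat\lambda_J\ge t/2$. Hence $\|g\|_P^2\le4P_mg^2$ on $\operatorname{span}(\hat\psi_1,\dots,\hat\psi_J)$. By Lemma 4, the total conditional variance is at most $4M^2IJ/n$.

The conditional mean of $\hat f_i$ is the $\mathcal H$-orthogonal projection of $f_i$ onto this span. Its squared error in $L^2(P)$ is at most $(2\hat\lambda_{J+1}+t)\|f_i\|_{\mathcal H}^2\le4\lambda_J^K\|f_i\|_{\mathcal H}^2$. Finally, $\sum_i\|f_i\|_{\mathcal H}^2\le c_K$ by Parseval's identity. ∎

### A.4 Proofs for the Local Resistance

*Proof of Proposition 1.* Write $g\in E$ as $g=Au$ with $u\in E$. Then $\|u\|_w\le4\|g\|_w$ and $q(u)\le16q(g)$.

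(a) Jensen's inequality gives $g(x)^2\le16T\|g\|_w^2/w(x)$. The two left sides in (2) are therefore at most $34T\|g\|_w^2$ and $64T^2\|g\|_w^2$. Now use $\|g\|_w^2\le q(g)/\tau$.

For the other parts, write $K=Tk(\|x-y\|/h)$. Since $\inf w=1$ and $k(1)=1/e$, we have $T\le e/v_h$. Let $\mathcal D^+$ be defined like $\mathcal D$, using the kernel $K^+=Tk((\|x-y\|/h-2)_+)$. We claim that, for $\Lambda\ge1$,

$$\mathcal D^+\le\Lambda q\quad\Longrightarrow\quad R(\tau)\le C\Lambda/v_h.\tag{10}$$

Let $\bar u_x$ be the $P$-average of $u$ over $B(x,h)$. For $x'\in B(x,h)$ and $y'\in B(y,h)$, we have $K(x,y)\le K^+(x',y')$. By Jensen's inequality,

$$\int K(x,y)(u(y)-\bar u_x)^2dP(y)\le\frac{2\mathcal D^+(u)}{v_h},\qquad K(x,y)(\bar u_x-\bar u_y)^2\le\frac{2\mathcal D^+(u)}{v_h^2}.$$

Now $g(x)$ is the mean of $u$ under the weights $K(x,\cdot)$, whose total mass is at least one. So both $(g(x)-\bar u_x)^2$ and $\int K(x,y)(u(y)-g(x))^2dP(y)$ are at most $2\mathcal D^+(u)/v_h$. Moreover, $\int K(x,y)(u(y)-g(y))^2dP(y)\le T\mathcal D(u)$. The left sides in (2) are thus at most

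$$4\mathcal D^+(u)/v_h+2T\mathcal D(u)\qquad\text{and}\qquad(12T/v_h+6/v_h^2)\,\mathcal D^+(u).$$

This proves (10).

(b) Here $K^+\le e^2K$, so we may take $\Lambda=e^2$.

(c) Let $t_0=2+\sqrt{\log(T/\tau)}$. Then $K^+\le e^{4t_0}K$ when $\|x-y\|\le t_0h$, and $K^+\le\tau$ otherwise. We may take $\Lambda=e^{4t_0}$.

(d) Balls of radius $t\le1$ have mass of order $t^p$, so $T\asymp h^{-p}$ and $\rho\asymp1$. Choose a maximal $h$-separated set, with Voronoi cells $V_a$ and cell averages $u_a$. Write $a\sim b$ if $\|a-b\|\le3h$. Then

$$\mathcal D(u)\ge c\sum_a\int_{V_a}(u-u_a)^2dP+ch^p\sum_{a\sim b}(u_a-u_b)^2.$$

Let $t\ge1$. By following a geodesic, any two centers within distance $(t+2)h$ can be joined by a chain of at most $Ct$ adjacent centers. Each link lies in at most $Ct^{2p}$ such chains. The Cauchy–Schwarz inequality along the chains gives

$$h^{-p}\iint_{\|x-y\|\le th}(u(x)-u(y))^2dP\,dP\le Ct^{2p+1}\mathcal D(u).$$

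Summing against the Gaussian tail of $K^+$ yields $\mathcal D^+\le C\mathcal D$. Apply (10). ∎

*Proof of the upper bound in Corollary 1.* For all $t>0$,

$$\iint_{\|x-y\|\le t}(u(x)-u(y))^2dP\,dP\le Ct^{p+2}\int\|\nabla u\|^2dP.$$

For small $t$, this is the Euclidean translation estimate in finitely many charts. For the remaining $t$, it follows from Poincaré's inequality. Summing over shells gives $\mathcal D(u)\le Ch^2\int\|\nabla u\|^2dP$.

Conversely,

$$\nabla Au(x)=\frac1{w(x)}\int\nabla_xK(x,y)\,(u(y)-Au(x))\,dP(y),$$

and $\int\|\nabla_xK\|^2/K\,dP\le Ch^{-2}$. The Cauchy–Schwarz inequality gives $\int\|\nabla Au\|^2dP\le Ch^{-2}\mathcal D(u)$.

By Weyl's law, the Laplace–Beltrami eigenvalues satisfy $\mu_j\asymp j^{2/p}$ for $j\ge2$. The two estimates and the min-max principle give $\nu_j\le Ch^2\mu_j$, and also $\mu_j\le Ch^{-2}\nu_j$ when $\lambda_j\ge1/2$. For $h\le cJ^{-1/p}$, it follows that $\lambda_{J+1}\ge1/2$ and $\mathcal D(f)/\nu_{J+1}\le CJ^{-2/p}$. Apply Theorem 1 and Proposition 1(d) with $\delta=1/m$.

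For a kernel comparable to the Gaussian, $T$, $\rho$, $\mathcal D$ and the $\nu_j$ change by constant factors. The proof of (10) applies with a constant multiple of $K^+$. ∎

### A.5 Proofs for the Lower Bounds

*Proof of Theorem 4.* For $\sigma\in\{\pm1\}^{N/2}$, place index $2i-1$ in group $\sigma_i$ and index $2i$ in group $-\sigma_i$. Draw $a$ uniformly from $\{1,\dots,N\}$. With probability $1-\theta$, set $b=a$; otherwise draw $b$ uniformly from the group of $a$. With $e_a$ the coordinate vectors and $D=\log(1/\theta)$, the covariate is

$$x_{ab}=\tfrac12(e_a+e_b)\ \text{ in case (a)},\qquad x_{ab}=De_a+e_b\ \text{ in case (b)}.$$

Take $\mathcal X$ to be its support, and let $\chi(x)=\pm1$ be its group. Set

$$f_\sigma(z|x)=1+s\chi(x)\phi_2(z),\qquad s=\tfrac14\min(1,\sqrt{N/n}).$$

In particular, the truncation error $b_I$ vanishes for $I=2$.

*The bound (5).* Flip $\sigma_i$. The law of $(a,b)$ changes only on outcomes with $a\ne b$ that involve $2i-1$ or $2i$. These have probability at most $4\theta/N$. The Hellinger affinity is therefore at least $1-4\theta/N$ for an unlabeled observation. It is at least $1-4\theta/N-2s^2/N$ for a labeled one. The laws $Q,Q'$ of the full data thus satisfy

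$$1-\mathrm{TV}(Q,Q')\ge\tfrac12\Big(\int\sqrt{dQ\,dQ'}\Big)^2\ge\tfrac12e^{-16\theta m/N-8ns^2/N}.$$

Each $x_{aa}$ has mass at least $1/(2N)$ in every model. For $a\in\{2i-1,2i\}$, the flip moves $f_\sigma(\cdot|x_{aa})$ by $2s$ in $L^2[0,1]$. Summing the two-point bounds over the $N/2$ coordinates (Assouad's lemma) gives (5).

*Case (a).* Take $K=N\langle x,y\rangle$, so that $w\equiv1$ and $T=N$. The nonzero spectrum of $A$ is that of

$$N\,\mathbb E[XX^\top]=(1-\theta/2)\mathrm{Id}+(\theta/2)\Pi,$$

where $\Pi$ projects onto the two group indicators. Hence $\lambda_2=1$ and $\nu_3=\theta/2$. Points in different groups are orthogonal, so $\mathcal D(f_\sigma)=0$.

*Case (b).* Take $K=Te^{-\|x-y\|^2/2}$, so that $h=\sqrt2$. Points with the same first index are within distance $h$. For all other pairs, $K/T\le e^{-(D-1)^2}\le C/N$. Thus $v_h\ge1/N$, $T\asymp N$ and $\rho\le C$.

Points in different groups are again orthogonal, and $\mathbb Ee^{-\|X\|^2/2}\le2\theta e^{-D^2/2}$. Hence $\mathcal D(\chi)\le CN\theta^2e^{-D^2}$. By symmetry $\langle\chi,1\rangle_w=0$, so $\lambda_2\ge1/2$.

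To bound $\nu_3$, keep only the edges from $x_{ab}$ to $x_{aa}$ and $x_{bb}$. With $u_{ab}=u(x_{ab})$ and sums over $a,b$ in the same group,

$$\mathcal D(u)\ge\frac{c\theta}{N^2}\sum_{a,b}\big[(u_{ab}-u_{aa})^2+e^{-D^2}(u_{ab}-u_{bb})^2\big]\ge\frac{c\theta e^{-D^2}}{N^2}\sum_{a,b}\big[(u_{ab}-u_{aa})^2+(u_{aa}-u_{bb})^2\big].$$

If the $u_{aa}$ sum to zero in each group, the right side is at least $c\theta e^{-D^2}\|u\|_w^2$. These are two linear constraints, so $\nu_3\ge c\theta e^{-D^2}$. Consequently $\mathcal D(f_\sigma)/\nu_3\le CN\theta\le C/n$ and $\log(T/\nu_3)\le CD^2$. ∎

*Proof of Theorem 5.* At $r=2r_n$, each of $IJ/n$, $I^{-2\beta}$ and $a_{J+1}$ is at most $r$. For the diffusion class, $\nu_J<\eta/r\le1/2$, so Theorem 1 gives the upper bound. For the RKHS class, $r_n\gg\log n/n$ because $I(r)$ grows polynomially in $1/r$. The proof of Theorem 3 then applies for large $n$, and bounds the bias in $x$ by $c_K(3\lambda_{J+1}^K+2t)\le Cr$.

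For the lower bound, take $r=r_n/2$, $I=I(r)$ and $J=J(r)$, so that $IJ>nr$. Put $s^2=c_0r/(IJ)\le c_0/n$, with $c_0$ small. In the RKHS case, use the kernel PCA eigenfunctions and set $w=\rho=1$.

Fix $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$ and $\int\zeta^2=1$, and let $\zeta_i(z)=\sqrt I\,\zeta(Iz-i+1)$. For $\omega\in\{\pm1\}^{I\times J}$, define

$$f_\omega(z|x)=1+\sum_{i\le I}\zeta_i(z)\Big[s\sum_{j\le J}\omega_{ij}\psi_j(x)\Big],$$

where $[\cdot]$ denotes clipping at $\pm(2\|\zeta\|_\infty\sqrt I)^{-1}$. These are conditional densities bounded below by $1/2$.

The squared Sobolev norm of $\sum y_i\zeta_i$ of order $\beta$ is at most $CI^{2\beta}\sum y_i^2$. This follows from disjointness for integer orders, and by interpolation otherwise. The sum in Assumption 2 is therefore at most $1+Cc_0\le c_Z$.

For the diffusion class, clipping does not increase $\mathcal D$, so $\mathcal D(f_\omega)\le c_0r\nu_J\le\eta$. Bessel's inequality in $\mathcal H$ gives $\sum_{j\le J}\psi_j(x)^2\le2T$. For uniform $\omega$, even with one coordinate fixed, Chebyshev's inequality bounds the probability of clipping at a given $(i,x)$ by $Cs^2TI\le Cc_0\le1/4$.

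For the RKHS class, each bracketed sum has squared $\mathcal H$-norm at most $c_0c_K/I$. Its absolute value is at most $\sqrt{c_0\kappa c_K/I}$, so no clipping occurs. Hence $\int\|f_\omega\|_{\mathcal H}^2dz\le\|1\|_{\mathcal H}^2+c_0c_K\le c_K$.

Let $t_{ij}(\omega)=\iint f_\omega\zeta_i\psi_jw\,dP\,dz$. Clipping is monotone, so changing $\omega_{ij}$ from $-1$ to $1$ increases $t_{ij}$ by at least

$$2s\int\psi_j^2\,1\{\text{neither sum is clipped}\}\,w\,dP.$$

The average of this quantity over the other coordinates is at least $s$. The Kullback–Leibler divergence between the two data laws is at most $8ns^2\le8c_0$. By the two-point bound and Jensen's inequality, any estimate $\hat t_{ij}$ has average squared error at least $cs^2$. Taking $\hat t_{ij}$ to be the coefficients of $\hat f$, Bessel's inequality gives $\rho L(\hat f,f_\omega)\ge\sum_{i,j}(\hat t_{ij}-t_{ij})^2$. The average risk is thus at least $cIJs^2/\rho\ge cr_n$. ∎

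*Proof of the lower bound in Corollary 1.* Repeat this construction with the $r,I,J$ of the corollary, for which $IJ\asymp nr$, and with $w=1$. Replace the $\psi_j$ by $J$ disjoint smooth bumps of radius $cJ^{-1/p}$, normalized in $L^2(P)$. Then $\sum_j\psi_j^2\le CJ$, so clipping has probability at most $Cc_0r\le1/4$. Also $\iint\|\nabla_xf_\omega\|^2dP\,dz\le Cc_0rJ^{2/p}\le c_X$. The same argument gives risk at least $cr$. ∎
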